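\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\onecolumn

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eqd}{\overset{d}{=}}

\begin{document}
\title{On Discrete Age of Information of the Stable FCFS $Ber/Geo/1/\infty$ System: A Short Proof by Time Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we consider the discrete time status updating system with an infinite first-come first-served buffer, Bernoulli arrivals of rate $p$ and geometric service of rate $\gamma$, where $0<p<\gamma\leq1$. By solving the balance equations of a two-dimensional Markov chain, Zhang and Xu found the joint stationary distribution of the age of information (AoI) and the age of the packet in service, and from it the distribution and the mean of the AoI. We give a short, self-contained proof of all these formulas. Reversing time turns the two ages into two consecutive departure times. The pair is therefore distributed as $(\max(V,X)+S,V)$, where the workload $V$, the time $X$ until the next arrival and the service time $S$ are independent and have geometric tails. The formulas follow with no recursion to solve and no transform to invert.
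\end{abstract}

\section{Introduction}

The age of information (AoI), introduced in \cite{kaul11}, measures how old the freshest update available at a receiver is; see \cite{survey} for a survey. For continuous time first-come first-served (FCFS) queues, the mean AoI of the $M/M/1$ system was found in \cite{kaul12}. Inoue et al.\ \cite{inoue} expressed the whole stationary distribution through those of the system time and the peak AoI. For periodic arrivals, Champati et al.\ \cite[Lemma 2]{champati} observed that the AoI at time $t$ exceeds $x$ exactly when the first packet generated since time $t-x$ is still undelivered.

In discrete time, the mean AoI of the $Ber/G/1$ queue was obtained in \cite{tripathi}. Kosta et al.\ \cite{kosta} found the AoI distribution for geometric service, under a convention that makes the AoI one slot larger than here. They proved a discrete version of the formula of \cite{inoue}, combined the $z$-transforms of the system time and the peak AoI, and inverted the result. Zhang and Xu \cite{zx} determined more, namely the joint distribution of the AoI $\Delta$ and the age $M$ of the packet in service. Their proof sets up the balance equations of this pair, iterates them along diagonals, solves a second order difference equation for the law of $M$, and solves a further recursion on the boundary $M=0$. Recently, in a study of finite buffers, Cao \cite[Sec.~V-A]{cao} used the fact that the AoI has the same law as the time until the next admitted packet is delivered, and related this time to the unfinished work.

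In this paper, we prove both theorems of \cite{zx} from one identity. In the stationary FCFS $Ber/Geo/1/\infty$ system with arrival rate below the service rate,
\begin{equation}\label{main}
(\Delta,M)\eqd\big(\max(V,X)+S,\;V\big),
\end{equation}
where $V$ is the time needed to clear the packets now present, $X$ is the time until the next arrival, and $S$ is the service time of that arrival. These three variables are independent, and only elementary calculations with geometric distributions remain. The two-dimensional balance equations, the peak AoI and transform inversion are not needed.

The tool behind \eqref{main} is classical: reversing time in a birth and death queue exchanges arrivals and departures. This idea goes back to Reich \cite{reich}; see \cite{hsu} for the output theorem in discrete time and \cite{kelly} for the general theory. We prove the version that we use. In work on AoI, quasi-reversible networks were studied in \cite{kouk}, and time reversal was applied to a different model in \cite{rizk}. Each coordinate of \eqref{main} is also known separately. The first is the lossless case of the observation in \cite{champati,cao}, and the second is the slotted form of a result of Sengupta \cite{sengupta}. Our contribution is the joint identity, which to our knowledge has not been stated before, and the resulting proof of the formulas of \cite{zx}.

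Section \ref{sec2} fixes the model. Section \ref{sec3} proves \eqref{main} and the two theorems. Section \ref{sec4} gives a numerical example, and Section \ref{sec5} concludes.

\section{System Model and Problem Formulation}\label{sec2}

The model is that of \cite{zx}. Throughout, $0<p<\gamma\leq1$, we take $0^0=1$, and we write
\begin{equation*}
q=1-p,\qquad g=1-\gamma,\qquad r=\frac{g}{q},\qquad \rho=\frac{p}{\gamma},\qquad \sigma=\rho r=\frac{pg}{q\gamma}<1 .
\end{equation*}

Slot $t$ runs from time $t-1$ to time $t$. Let $A_t$ and $B_t$, $t\in\mathbb{Z}$, be independent Bernoulli variables with means $p$ and $\gamma$, respectively. If $A_t=1$, a fresh packet joins the queue at the start of slot $t$. If $B_t=1$, the oldest packet present, if there is one, is delivered at the end of the slot. In particular, a packet can be delivered in its arrival slot. Let $D_t\in\{0,1\}$ be the number of departures in slot $t$, and let $Q_t=Q_{t-1}+A_t-D_t$ be the number of packets left at time $t$.

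The queue length is a birth and death chain. It moves up with probability $pg$ and, when positive, moves down with probability $q\gamma$. Its stationary distribution is $\nu_i=(1-\sigma)\sigma^i$, $i\geq0$, because
\begin{equation}\label{db}
\nu_i\,pg=\nu_{i+1}\,q\gamma\qquad(i\geq0).
\end{equation}
We work with the stationary system, defined for all $t\in\mathbb{Z}$.

At time $t$, a packet that arrived in slot $t+1-k$ has age $k$. The AoI $\Delta_t$ is the age of the packet delivered last. Let $M_t$ be the age of the packet in service, that is, the oldest one present, with $M_t=0$ if $Q_t=0$. Writing $(\Delta,M)=(\Delta_0,M_0)$, we want
\begin{equation*}
\pi_{(n,m)}=\Pr\{\Delta=n,\,M=m\}\quad(n>m\geq0),\qquad \Pr\{\Delta=n\},\qquad \overline{\Delta}=\E[\Delta].
\end{equation*}

Starting in steady state loses nothing. The chain $Q_t$ is irreducible and aperiodic if $\gamma<1$ and is absorbed at $0$ if $\gamma=1$, so its law tends to $\nu$ from any initial state. The event $\{(\Delta_t,M_t)=(n,m)\}$ depends only on $Q_{t-n}$ and the following $n$ slots, so its probability tends to $\pi_{(n,m)}$. Hence $\pi$ is the unique stationary distribution of the age process of \cite{zx}. By the ergodic theorem, the three quantities above are also the corresponding time averages.

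\section{AoI of Infinite Size Status Updating System}\label{sec3}

No packet is lost or overtaken, so the packets present at time $0$ are the $Q_0$ most recent arrivals, and the packet delivered last is the one just before them. Thus $\Delta$ and $M$ are found by counting arrivals backwards in time. The first lemma allows us to count departures forwards instead.

\begin{Lemma}\label{L1}
In the stationary system with $0<p<\gamma\leq1$,
\begin{equation}\label{rev}
(Q_0;\,A_0,A_{-1},A_{-2},\dots)\eqd(Q_0;\,D_1,D_2,D_3,\dots).
\end{equation}
\end{Lemma}

\begin{IEEEproof}
Let $K_i(a,d)$ be the probability that a slot which starts with $i$ packets has $a$ arrivals and $d$ departures. For $a,d\in\{0,1\}$ and $i,j\geq0$ with $j=i+a-d$, we have
\begin{equation*}
\nu_iK_i(a,d)=\nu_jK_j(d,a).
\end{equation*}
Indeed, for $a=d$ the two sides are the same expression, and for $a\neq d$ this is \eqref{db}. Applying it at each step of a nonnegative path $i_k=i_{k-1}+a_k-d_k$, $1\leq k\leq L$, gives
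\begin{equation*}
\nu_{i_0}\prod\nolimits_{k=1}^{L}K_{i_{k-1}}(a_k,d_k)=\nu_{i_L}\prod\nolimits_{k=1}^{L}K_{i_k}(d_k,a_k).
\end{equation*}
The left side is the probability that $Q_0=i_0$ and $(A_k,D_k)=(a_k,d_k)$ for $1\leq k\leq L$. The right side, read as a path that starts from $Q_{-L}=i_L$, is the probability that $Q_0=i_0$ and $(D_{1-k},A_{1-k})=(a_k,d_k)$ for $1\leq k\leq L$. Summing over $a_1,\dots,a_L$ proves \eqref{rev}.
\end{IEEEproof}

\begin{Lemma}\label{L2}
For $0<p<\gamma\leq1$, identity \eqref{main} holds with independent nonnegative integer variables $V,X,S$ such that, for $k\geq0$,
\begin{equation}\label{tails}
\Pr\{X>k\}=q^{k+1},\qquad \Pr\{S>k\}=g^k,\qquad \Pr\{V>k\}=\sigma r^k,\qquad \Pr\{V+S>k\}=r^k .
\end{equation}
\end{Lemma}

\begin{IEEEproof}
In each of the two binary sequences in \eqref{rev}, take the positions of the $(Q_0+1)$th one and the $Q_0$th one, giving the $0$th one position $0$. On the left, these positions are $\Delta$ and $M$.

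On the right, the $Q_0$th one marks the time $V$ at which all packets present at time $0$ have left. This is the position of the $Q_0$th one in $B_1,B_2,\dots$. The next departure is that of the first new packet. Let $X+1$ be its arrival slot; then $X$ depends only on $A_1,A_2,\dots$ and is independent of $V$. The service of this packet begins at time $\max(V,X)$ and lasts, say, $S$ slots. Given $V$ and $X$, the variables $B_t$ with $t>\max(V,X)$ are still independent with mean $\gamma$, so $S$ is geometric and independent of $(V,X)$. This proves \eqref{main} and the first two formulas in \eqref{tails}.

Finally, put $Z=B_1+\dots+B_k$. Then $V>k$ means $Q_0>Z$. Also, $V+S$ has the law of the position of the $(Q_0+1)$th one in $B_1,B_2,\dots$, which exceeds $k$ exactly when $Q_0\geq Z$. Since $\Pr\{Q_0\geq z\}=\sigma^z$ and $Z$ is independent of $Q_0$, the two probabilities are $\sigma\E[\sigma^Z]$ and $\E[\sigma^Z]$, and
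\begin{equation*}
\E[\sigma^Z]=(g+\gamma\sigma)^k=(qr+pr)^k=r^k .
\end{equation*}
This proves the last two formulas.
\end{IEEEproof}

We now read off the joint distribution.

\begin{Theorem}[{\cite[Theorem 1]{zx}}]\label{T1}
For the FCFS $Ber/Geo/1/\infty$ system with $0<p<\gamma\leq1$,
\begin{align}
\pi_{(n,0)}&=\frac{p}{q}\,(q^n-g^n) && (n\geq1), \label{pi0}\\
\pi_{(n,m)}&=p^2q^{n-m-1}g^m-p\gamma g^{n-1}+\frac{p(\gamma-p)g^{n-1}}{q^{m+1}} && (n>m\geq1). \label{pim}
\end{align}
\end{Theorem}

\begin{IEEEproof}
By Lemma \ref{L2}, $\pi_{(n,m)}=\Pr\{V=m\}\Pr\{\max(m,X)+S=n\}$, where
\begin{equation*}
\Pr\{V=0\}=\frac{\gamma-p}{q\gamma},\qquad \Pr\{V=m\}=\frac{\gamma-p}{q\gamma}\,p\,r^m\quad(m\geq1).
\end{equation*}
The case $m=0$ follows from
\begin{equation}\label{conv}
\Pr\{X+S=n\}=\sum\nolimits_{k=0}^{n-1}pq^k\,\gamma g^{n-1-k}=\frac{p\gamma}{\gamma-p}\,(q^n-g^n).
\end{equation}
Let $m\geq1$. With probability $q^m$ we have $X\geq m$, and given this, $X-m$ has the law of $X$. Otherwise $\max(m,X)=m$. Hence
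\begin{align*}
\pi_{(n,m)}&=\Pr\{V=m\}\Big[q^m\Pr\{X+S=n-m\}+(1-q^m)\gamma g^{n-m-1}\Big]\\
&=\frac{p^2}{q}\,g^m\,(q^{n-m}-g^{n-m})+\frac{p(\gamma-p)}{q}\,g^{n-1}\,(q^{-m}-1).
\end{align*}
Since $pg+\gamma-p=q\gamma$, the two negative terms add up to $-p\gamma g^{n-1}$, which gives \eqref{pim}.
\end{IEEEproof}

The distribution and the mean of the AoI also come directly from \eqref{main}, without summing \eqref{pim}.

\begin{Theorem}[{\cite[Theorem 2]{zx}}]\label{T2}
For the FCFS $Ber/Geo/1/\infty$ system with $0<p<\gamma\leq1$ and every $n\geq1$,
\begin{equation}\label{pmf}
\Pr\{\Delta=n\}=\frac{p\gamma}{\gamma-p}\,q^n-\left[\frac{p^2g}{\gamma-p}+\gamma\right]g^{n-1}+\frac{\gamma-p}{q}\,r^{n-1}-p\gamma(n-1)g^{n-1}.
\end{equation}
The average AoI is
\begin{equation}\label{mean}
\overline{\Delta}=\frac{1}{\gamma}\left(g+\frac{1}{\rho}+\frac{\rho^2g}{1-\rho}\right)
=\frac{q(p+\gamma)}{p(\gamma-p)}+\frac{pg(p-2\gamma)}{\gamma^2(\gamma-p)}-\frac{1}{\gamma}.
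\end{equation}
\end{Theorem}

\begin{IEEEproof}
Let $U=\min(V,X)$. By \eqref{tails}, $\Pr\{U>k\}=\sigma r^kq^{k+1}=\rho g^{k+1}$. So $U$ has mass $pg^k$ at each $k\geq0$ and an extra mass $1-\rho$ at $0$. Therefore
\begin{equation*}
\Pr\{U+S=n\}=(1-\rho)\gamma g^{n-1}+\sum\nolimits_{k=0}^{n-1}pg^k\,\gamma g^{n-1-k}=(\gamma-p+p\gamma n)\,g^{n-1}.
\end{equation*}
The numbers $\max(V,X)$ and $U$ are $V$ and $X$ in some order. Thus \eqref{main}, \eqref{tails} and \eqref{conv} give
\begin{align*}
\Pr\{\Delta=n\}&=\Pr\{X+S=n\}+\Pr\{V+S=n\}-\Pr\{U+S=n\}\\
&=\frac{p\gamma}{\gamma-p}\,(q^n-g^n)+(1-r)r^{n-1}-(\gamma-p+p\gamma n)\,g^{n-1}.
\end{align*}
This is \eqref{pmf}, because $1-r=\frac{\gamma-p}{q}$ and $\frac{p\gamma g}{\gamma-p}=\frac{p^2g}{\gamma-p}+p-p\gamma$. In the same way, summing the geometric tails,
\begin{equation*}
\overline{\Delta}=\E[S]+\E[X]+\E[V]-\E[U]=\frac{1}{\gamma}+\frac{q}{p}+\frac{\rho g}{\gamma-p}-\frac{\rho g}{\gamma}
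=\frac{g}{\gamma}+\frac{1}{p}+\frac{\rho^2g}{\gamma-p}.
\end{equation*}
This is the first expression in \eqref{mean}. The second is equal to it, as both become $q\gamma^3-gp^2(\gamma-p)$ on multiplying by $p\gamma^2(\gamma-p)$.
\end{IEEEproof}

\begin{Remark}
Unlike its two coordinates taken separately, identity \eqref{main} does not extend to general service times. Suppose that every service takes two slots and $p<1/2$. The two entries on the right of \eqref{main} then differ by at least $2$. However, two arrivals in consecutive slots to an empty system produce $(\Delta,M)=(2,1)$.
\end{Remark}

\section{Numerical Results}\label{sec4}

As an illustration, take $p=1/4$ and $\gamma=1/2$, so that $r=2/3$ and $\sigma=1/3$. Table \ref{tab} lists the first exact probabilities. The last column is evaluated from \eqref{pmf}, and it agrees with the row sums of the entries evaluated from \eqref{pi0} and \eqref{pim}.

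\begin{table}[!ht]
\renewcommand{\arraystretch}{1.2}
\caption{Stationary probabilities for $p=1/4$ and $\gamma=1/2$, multiplied by $3456$}
\label{tab}
\centering
\begin{tabular}{c|ccc|c}
\hline
$n$ & $\pi_{(n,0)}$ & $\pi_{(n,1)}$ & $\pi_{(n,2)}$ & $\Pr\{\Delta=n\}$\\
\hline
1 & 288 & -- & -- & 288\\
2 & 360 & 84 & -- & 444\\
3 & 342 & 69 & 74 & 485\\
\hline
\end{tabular}
\end{table}

The average AoI is $5.5$ slots. Writing $\max(V,X)=X+(V-X)^+$ splits it into $3$ slots until the next packet arrives, $0.5$ slots of waiting and $2$ slots of service. In general the waiting part is $\E[V]-\E[U]=\rho^2g/(\gamma-p)$, and for fixed $\gamma<1$ it is the only part that diverges as $p$ approaches $\gamma$.

\section{Conclusion}\label{sec5}

For the stable FCFS $Ber/Geo/1/\infty$ system, we have given a short proof of the formulas of \cite{zx} for the joint distribution of the two ages, the distribution of the AoI and its mean. The ages of past arrivals are distributed, jointly with the queue length, as the times of future departures. The AoI and the age of the packet in service thereby become two consecutive departure times, and the only balance equation required is the one-dimensional relation \eqref{db}.

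\end{document}
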